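# Learning the Rank in Mismatched Low-Rank Symmetric Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistician observes a low-rank $n\times n$ matrix in Gaussian noise, misjudges the power of its components, and puts a prior on its rank. We determine the rank that the posterior selects. If the assumed power is above the spectral threshold, the selected rank is at most the number $d$ of outlier eigenvalues. At the threshold it is exactly $4d$. Below the threshold, once one true component is perceived, it diverges like an explicit multiple of $\ln n$. It diverges like $n^{1/3}$ if the assumed components are independent rather than orthogonal. The proofs rest on sharp asymptotics for ratios of spherical integrals with outliers and growing rank.

## I. Introduction

Principal component analysis, community detection and factor analysis all extract a low-rank matrix from noise. In each of them the rank must be chosen from the data.

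Bayesian estimation is well understood when the model is known [1]. For an unknown rank, the standard Bayesian method compares the marginal likelihoods, or *evidences*, of the candidate ranks [2], [3]. Consistency has been studied for penalized likelihood criteria [4], [5], [6]. In finite mixtures, misspecification can make the inferred number of components diverge [7], because extra components improve the fit at leading order.

Mismatched matrix estimation was first analyzed at rank one [8], [9]. Niu et al. [10] computed the free energy and mean-square error (MSE) for any fixed assumed rank. They found that sufficiently weak spare components affect neither quantity. This raises the question of how many such components the statistician will infer when the rank is learned. Leading-order asymptotics of spherical integrals [11], [12] cannot answer it, since the competing ranks are tied at that order. The finer results that we know of treat either weak signals without outliers [13], [14], [15], or rank one, with an outlier [16] or at the critical point [17], [18]. Our contributions are as follows.

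- We locate the posterior of the rank in the spherical model of [10], with a common assumed power and all ranks $0\le k\le n$ allowed.
- We compute the Bayes factors between ranks in the presence of outliers. Below the threshold the relative error tends to zero, and at the threshold we obtain the exact power of $n$.
- We show that removing the orthogonality constraint changes the inferred rank from order $\ln n$ to order $n^{1/3}$, and we find the constant.

*Notation.* The norm $\|\cdot\|$ is the Frobenius norm, and $\Gamma_c$ is the multivariate Gamma function, with $\Gamma_0=1$. Positive constants $C,\eta$ may change from line to line. We write "w.h.p." for "with probability tending to one".

## II. Problem Set-up

After dividing the observation of [10] by $\sqrt n$, we have
$$Y=\sum_{i=1}^r a_i s_is_i^\top+W,\qquad a_i=\sqrt{\lambda_*}\,\alpha_i .$$
The $s_i$ are orthonormal, $\lambda_*$ is the signal-to-noise ratio (SNR), and the $\alpha_i$ are the powers. The noise $W$ is an independent GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. The eigenvalues of $Y$ are $y_1\ge\dots\ge y_n$.

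The statistician assumes SNR $\lambda$ and orthogonal components of power $\beta$. Put $b=\sqrt\lambda\,\beta$. Under rank $k$ the assumed signal is $XX^\top$, where $X$ is uniform on $\{X\in\mathbb R^{n\times k}:X^\top X=bI_k\}$. Up to a factor independent of $k$, the evidence is
$$Z_k=\mathbb E_X e^{\mathcal H(X)},\qquad \mathcal H(X)=\frac n2\operatorname{tr}X^\top YX-\frac n4\|X^\top X\|^2,$$
with $Z_0=1$. Given prior weights $\pi_0,\dots,\pi_n$, the *posterior rank* $K$ has conditional law
$$\mathbb P(K=k\mid Y)\propto\pi_kZ_k .$$
All limits refer to the joint law of $(Y,K)$.

## III. Main Result

**Assumption 1 (Fixed Parameters).** The numbers $r$, $a_1\ge\dots\ge a_r>0$ and $b>0$ do not depend on $n$.

**Assumption 2 (Rank Prior).** The weights are positive, and $|\ln(\pi_{k+1}/\pi_k)|\le C$ uniformly in $k$ and $n$.

Uniform, geometric and power-law priors all qualify. The following two ranks are those of [10] for large assumed rank.

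**Definition 1 (Effective and Inference Ranks).** Let $d=\#\{i:a_i>1\}$ and $c=\#\{i\le d:a_ib>1\}$.

**Definition 2 (Evidence Gain).** For $a\ge1$, let $h(a)=0$ if $ab\le1$, and otherwise let
$$h(a)=\frac b2\Big(a+\frac1a\Big)-\frac{b^2}4-\frac1{4a^2}-\frac12\ln(ab)-\frac12 .$$

**Assumption 3 (No Borderline Component).** If $b\le1$, then $a_ib\ne1$ for all $i$. If $b>1$, then $h(a_i)\ne0$ for all $i\le d$.

For $b<1$ we write $\omega=-\ln(1-b^2)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

1. *If $b>1$, then $K=\#\{i\le d:h(a_i)>0\}$ w.h.p.*
2. *If $b=1$, then $K=4d$ w.h.p.*
3. *If $b<1$, then*
$$K=\frac c\omega\,(\ln n-\ln\ln n)+O_P(1).$$

Part 1 follows from known asymptotics and a tail bound. Parts 2 and 3 come from the following balance.

- **Spare components are rewarded.** The squared projection of a unit vector on a random $k$-plane has a $\mathrm{Beta}(k/2,(n-k)/2)$ law. At a fixed point of $(0,1)$, its density gains a factor of order $\sqrt n$ with each extra dimension. There are $c$ perceived directions, so $j$ spare components earn about $n^{cj/2}$.
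- **Their cost is quadratic.** They predict a shift of the bulk spectral statistics that is not observed. This costs about $e^{-\omega j^2/4}$, as in weak detection [15]. The balance occurs at $j\approx c\ln n/\omega$.
- **At the threshold the cost saturates.** The spectral edge replaces $\omega$ by $\frac13\ln n$. Both effects are then powers of $n$, and they balance at $j=3d$.

Section IV presents the main steps, and Appendix C completes the proof.

### A. Posterior Rank with Matched SNR

Take $\lambda=\lambda_*$, $\alpha=(2,2)$ and $\beta=1$. The true rank is two, and the only error is that the power is underestimated by half. Theorem 1 gives:

| SNR | Posterior rank |
|---|---|
| $\lambda<1/2$ | $O_P(1)$ |
| $1/2<\lambda<1$ | $(2+o_P(1))\ln n\,/\ln\frac1{1-\lambda}$ |
| $\lambda=1$ | $8$ |
| $\lambda>1$ | $2$ |

For $\lambda\le1$, the MSE formula of [10] is the same for every fixed $k\ge2$, so it does not reveal this behavior. Convergence at $\lambda=1$ is slow, because rank $8$ beats its neighbors only by a factor $n^{1/12+o_P(1)}$.

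## IV. Analysis

We first separate the perceived outliers from the other eigenvalues. We then evaluate the remaining spherical integral by a local limit theorem. Throughout this section $b\le1$. Put $N=n-c$ and
$$Y^+=\operatorname{diag}(y_1,\dots,y_c),\qquad Y^-=\operatorname{diag}(y_{c+1},\dots,y_n).$$

### A. Mismatched evidence

Let $k=c+j$. For a $c\times c$ matrix $0\prec T\prec bI$ with eigenvalues $t_1\le\dots\le t_c$, let
$$\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)=\operatorname{diag}(t_1,\dots,t_c,b,\dots,b).$$
With $V$ uniform on $\{V\in\mathbb R^{N\times k}:V^\top V=\Theta\}$, define
$$\Lambda_j(T)=\mathbb E_V\exp\Big(\frac n2\operatorname{tr}V^\top Y^-V-\frac n4\|\Theta\|^2\Big),$$
$$\Phi(T)=\frac12\operatorname{tr}Y^+(bI-T)+\frac14(\|T\|^2-cb^2)+\frac12\ln\det(T/b).$$
Note that $\Lambda_j$ is nondecreasing in each eigenvalue of $Y^-$. The next decomposition adapts the conditioning used in [11], [12].

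**Lemma 1 (Outlier Reduction).** *For $c\le k<n-c$,*
$$Z_{c+j}=B_j\int_{0\prec T\prec bI}e^{n\Phi(T)}\frac{\det(I-T/b)^{(j-1)/2}}{\det(T/b)^{(2c+j+1)/2}}\,\Lambda_j(T)\,dT, \tag{1}$$
*where*
$$B_j=\frac{b^{-c(c+1)/2}\,\Gamma_c(n/2)}{\Gamma_c(k/2)\,\Gamma_c((n-k)/2)}.$$
*For $c=0$ this reads $Z_j=\Lambda_j$.*

*Proof.* Work in an eigenbasis of $Y$. Let $U$ consist of the first $c$ rows of $X$, and $V$ of the others. The matrix $UU^\top/b$ has the matrix Beta law with parameters $(k/2,(n-k)/2)$ [19]. Set $T=bI-UU^\top$. Given $U$, the matrix $V$ is uniform subject to $V^\top V=bI-U^\top U$, and this Gram matrix has the spectrum of $\Theta$. Insert the Beta density and use $kb^2=\|\Theta\|^2-\|T\|^2+cb^2$. ∎

### B. Sphere integrals with growing rank

We use a matrix version of the Gaussian tilting in [13]. Given positive weights $w_{ip}$, for $c<i\le n$ and $p\le k$, let $f_w$ be the density of $V^\top V$ when the entries $V_{ip}\sim\mathcal N(0,w_{ip}/n)$ are independent. Put
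$$\Sigma_{pq}=\sum_iw_{ip}w_{iq},\qquad \varepsilon(w)=\max_{i,p,q}\frac{w_{ip}w_{iq}}{\Sigma_{pq}} .$$

**Lemma 2 (Local Limit).** *There are numbers $A_{n,k}>0$ such that $g(w)=A_{n,k}\prod_{p\le q}\Sigma_{pq}^{-1/2}$ has the following property. For each $\delta>0$ there is $\varepsilon_0(\delta)>0$ such that $k^6\varepsilon(w)\le\varepsilon_0(\delta)$ implies*
$$\big|f_w(\mathbb EV^\top V)-g(w)\big|\le\delta g(w),\qquad \sup f_{w'}\le(1+\delta)g(w)$$
*for all $w'\ge w$ entrywise.*

*Proof.* See Appendix B. ∎

The value $f_w(\Theta)$ is the average of the Gaussian density over $\{V^\top V=\Theta\}$, times a factor independent of $w$. Take any $z_p>y_{c+1}$, and compare $w_{ip}=(z_p-y_i)^{-1}$ with $w^0_{ip}=n\theta_p/N$. This gives the identity
$$\Lambda_j(T)=\frac{f_w(\Theta)}{f_{w^0}(\Theta)}\exp\sum_{p\le k}\ell(z_p,\theta_p), \tag{2}$$
where
$$\ell(z,t)=\frac n2zt-\frac n4t^2-\frac N2+\frac N2\ln\frac N{nt}-\frac12\sum_{i>c}\ln(z-y_i).$$
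The convex function $\ell(\cdot,t)$ attains its minimum $\ell(t)$ at the solution $z(t)>y_{c+1}$ of $\sum_{i>c}(z-y_i)^{-1}=nt$. With $z_p=z(\theta_p)$, both densities in (2) are evaluated at their means. Whenever Lemma 2 applies with $\delta\le1/2$, we therefore have
$$\Lambda_j(T)=e^{O(\delta)}\prod_pe^{\ell(\theta_p)}\prod_{p\le q}\rho(\theta_p,\theta_q)^{-1/2}, \tag{3}$$
where
$$\rho(t,t')=\frac N{n^2tt'}\sum_{i>c}\frac1{(z(t)-y_i)(z(t')-y_i)} .$$

### C. Asymptotics of the Bayes factors

Define the linear statistic
$$\xi(t)=\frac{nt^2}4-\frac12\sum_{i>c}\ln(1+t^2-ty_i).$$

**Theorem 2.** *Suppose Assumptions 1 and 3 hold.*

*If $b<1$, then $\xi(b)=O_P(1)$ and, uniformly in $0\le j\le\ln^2n$,*
$$\frac{Z_{c+j}}{Z_c}=(1+o_P(1))\frac{\Gamma_c(c/2)}{\Gamma_c((c+j)/2)}\bigg[e^{\xi(b)}\prod_{i\le c}\sqrt{\frac n2(by_i-1-b^2)}\bigg]^j(1-b^2)^{j(j+1)/4}. \tag{4}$$

*If $b=1$, then for each fixed $j\ge0$,*
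$$\ln\frac{Z_{d+j}}{Z_d}=\Big(\frac{dj}2-\frac{j^2}{12}+o_P(1)\Big)\ln n. \tag{5}$$
*Moreover, for each $\epsilon>0$, w.h.p. the left side of (5) is at most $(dj/2-j^2/12+\epsilon j^2)\ln n$ for all $j\le\ln^2n$.*

*Proof.* See Appendix C. ∎

For $d=0$ and $j=1$, (5) recovers the correction $-\frac1{12}\ln n$ of [17], [18].

### D. Generalization to independent components

Independent spherical vectors are nearly orthogonal, and for this reason [10] treats orthogonality as a technical condition. The evidence, however, is governed by atypical draws from the prior.

**Theorem 3.** *Let the columns of $X$ instead be independent and uniform on the sphere of radius $\sqrt b$. Suppose Assumptions 1–3 hold, $b<1$ and $c\ge1$. Then, in probability,*
$$\frac K{n^{1/3}}\to\kappa=\Big(\frac{D^2}{2b^2\omega}\Big)^{1/3},\qquad D=\sum_{i\le c}\Big(a_i+\frac1{a_i}-b-\frac1b\Big).$$

*Proof.* See Appendix D. ∎

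**Remark 1.** Independent columns can align slightly and so transfer a total power $D$ to the perceived directions. Sharing this transfer among $k$ columns costs about $nD^2/(4b^2k)$ in log-evidence. The constant $\kappa$ balances this against $\omega k^2/4$.

## V. Conclusion and Further Work

Components that leave the limiting free energy and MSE unchanged can dominate the posterior of the rank. When the assumed power is at or below the threshold and a signal is perceived, the evidence rewards spare components. The inferred rank is then $4d$, of order $\ln n$, or of order $n^{1/3}$, depending on the model. We have not treated Gaussian priors, unequal or learned powers, the window around $b=1$, or independent columns with $b\ge1$.

## Appendix A. Spectral Estimates and Tail Bounds

### A. Known results

Let $y_1^0\ge\dots\ge y_n^0$ be the eigenvalues of $W$. Let $\mu$ be the semicircle law, define $\gamma_i$ by $\mu([\gamma_i,2])=i/n$, and put $E_\sigma=2+\sigma n^{-2/3}$.

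**(R1)** We have $y_i\to a_i+1/a_i$ for $i\le d$, and $y_{d+1}\to2$ [20]. Weyl's inequalities give $y_{i+r}\le y_i^0\le y_i$.

**(R2)** We have $\sum_if(y_i^0)-n\int f\,d\mu=O_P(1)$, uniformly over functions that are analytic and uniformly bounded on a fixed complex neighborhood of $[-2,2]$ [21].

**(R3)** For each $\epsilon>0$, w.h.p. $|y_i^0-\gamma_i|\le n^{-2/3+\epsilon}\min(i,n+1-i)^{-1/3}$ for all $i$ [22]. For fixed $i$, $y_i^0=2+O_P(n^{-2/3})$ [23].

**(R4)** For deterministic $0\le\sigma=o(\ln^2n)$, [24, Theorem 1] gives
$$\ln|\det(E_\sigma-W)|=\frac n2+\sigma n^{1/3}-\frac23\sigma^{3/2}-\frac16\ln n+O_P(\sqrt{\ln n}).$$

**(R5)** By [12, Theorem 2.5], a log-spherical integral of rank $k=o(n)$ equals the sum of the corresponding rank-one terms up to $o(nk)$, provided the matrices have bounded norms and the spectral measure converges. The rank-one terms for our model are evaluated in [10]. With (R1), this gives
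$$\frac1n\ln Z_k=\sum_{i\le\min(k,d)}h(a_i)+(k-d)_+h(1)+o_P(k).$$
This is uniform in $k\le n^{2/3}$, as one sees by applying the theorem to the worst $k$ for each $n$.

For $z=t+1/t$ and $z'=t'+1/t'$ with $0<t,t'<1$, the semicircle law satisfies
$$\int\frac{d\mu}{z-x}=t,\qquad\int\frac{d\mu}{(z-x)(z'-x)}=\frac{tt'}{1-tt'},\qquad\int\ln(1+t^2-tx)\,d\mu=\frac{t^2}2 .$$
Let $b\le1$, and let $t,t'$ range over a compact subset of $(0,b]\setminus\{1\}$. By Assumption 3, $z$ and $z'$ stay a positive distance to the right of $\lim y_{c+1}$. The three integrands are then bounded and monotone on the relevant interval. By interlacing, (R2) holds for them with $(y_i)_{i>c}$ in place of $(y_i^0)$. Hence, uniformly,
$$\begin{gathered}z(t)=t+\frac1t+O_P(n^{-1}),\qquad \rho(t,t')=\frac1{1-tt'}+O_P(n^{-1}),\\ \ell(t)=\xi(t)+O_P(n^{-1}),\qquad \xi(t)=O_P(1).\end{gathered} \tag{6}$$
The last bound is also uniform down to $t=0$.

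### B. First-moment bounds

**Lemma 3.** *W.h.p., $Z_k\le\exp(Cn\ln n-b^2k^2/4)$ for all $k\le n$. If $b\le1$, then also, w.h.p. for all $j\le n^{2/3}$,*
$$\int\det(I-T/b)^{-1/2}\Lambda_j(T)\,dT\le n^{C(j+1)}e^{-b^2j^2/4}. \tag{7}$$

*Proof.* Let $W'$ be the compression of $W$ to a fixed subspace of dimension $m$. Its trace is independent of its traceless part. So for symmetric $M$,
$$\mathbb E\Big[e^{\frac n2\operatorname{tr}W'M-\frac n4\|M\|^2}\,\Big|\operatorname{tr}W'\Big]=\exp\Big\{\frac nm\Big(\frac12\operatorname{tr}W'\operatorname{tr}M-\frac14(\operatorname{tr}M)^2\Big)\Big\}. \tag{8}$$
Also $|\operatorname{tr}W'|\le\ln n$ w.h.p.

For the first claim take $W'=W$ and $M=XX^\top$. Then $\operatorname{tr}M=kb$, and the signal contributes at most $Cn$ to $\mathcal H$. Apply the conditional Markov inequality with a factor $n^2$, and take a union bound over $k$.

For (7), compress $Y$ to $\{s_1,\dots,s_c\}^\perp$. The result is $W'+S'$, where $S'=\sum_{i>c}a_is_is_i^\top$. By Cauchy interlacing, replacing $Y^-$ by this matrix can only increase $\Lambda_j$. Now $M=VV^\top$ satisfies $jb\le\operatorname{tr}M\le kb$ and $M\preceq bP$, where $P$ is a uniform projection of rank $k$.

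Realize $P$ as the projection onto the range of a standard Gaussian $N\times k$ matrix $\Xi$. Then $\mathbb E[\Xi\Xi^\top\mid P]=NP$, and Jensen's inequality gives
$$\mathbb Ee^{\frac{nb}2\operatorname{tr}S'P}\le\prod_{c<i\le r}\Big(1-\frac nNa_ib\Big)^{-k/2}\le e^{Ck}.$$
Combine this with (8) and the integrability of $\det(I-T/b)^{-1/2}$, and apply Markov's inequality as before. ∎

## Appendix B. Local Limit Theorem

*Proof of Lemma 2.* For a symmetric $k\times k$ matrix $H$, define
$$(H_i)_{pq}=\sqrt{w_{ip}w_{iq}}\,H_{pq},\qquad G_{pq}=\sqrt{\Sigma_{pq}}\,H_{pq}.$$
With $\varepsilon=\varepsilon(w)$, we have $\sum_i\|H_i\|^2=\|G\|^2$ and $\|H_i\|^2\le\varepsilon\|G\|^2$. The characteristic function of $V^\top V-\mathbb EV^\top V$ at $nH/2$ is
$$\phi=\prod_i\det(I-\mathrm iH_i)^{-1/2}e^{-\frac{\mathrm i}2\operatorname{tr}H_i}.$$
The inequality $|\ln(1-\mathrm ix)+\mathrm ix-x^2/2|\le|x|^3/3$ gives
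$$\big|\ln\phi+\|G\|^2/4\big|\le\sqrt\varepsilon\,\|G\|^3/6. \tag{9}$$
Since $\det(I+H_i^2)\ge1+\|H_i\|^2$ and $\ln(1+x)$ is concave,
$$|\phi|\le\prod_i(1+\|H_i\|^2)^{-1/4}\le\psi(G):=(1+\varepsilon\|G\|^2)^{-1/(4\varepsilon)}. \tag{10}$$

We have $\psi(G)=\mathbb Ee^{-\chi\|G\|^2/4}\ge e^{-\|G\|^2/4}$, where $\chi$ is Gamma distributed with mean $1$ and shape $1/(4\varepsilon)$. Put $I_0=\int e^{-\|G\|^2/4}dG$. Then
$$\int\psi\,dG=I_0\,\mathbb E\chi^{-k(k+1)/4}=I_0\big(1+O(\varepsilon k^4)\big).$$
By Markov's inequality, the region $\|G\|>Rk$ contributes at most $2I_0/R^2$ to $I_0$. Use (10) on that region and (9) on its complement. If $R^3\sqrt{\varepsilon_0}\le1$, this gives
$$\int\big|\phi-e^{-\|G\|^2/4}\big|\,dG\le CI_0\big(R^3\sqrt{\varepsilon_0}+R^{-2}+\varepsilon_0\big).$$
Choose $R$ large and then $\varepsilon_0$ small. Fourier inversion, with Jacobian $\prod_{p\le q}\Sigma_{pq}^{-1/2}$, proves the first claim.

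Increasing the weights increases each $\|H_i\|$. So $\psi(G)$ also bounds the characteristic function for $w'$, which proves the second claim. ∎

## Appendix C. Computation of the Posterior Rank

### A. Localization

Let $b\le1$. The gradient of $\Phi$ is $\frac12(T+T^{-1}-Y^+)$. Its second derivative in a direction $H$ is
$$\tfrac12\big(\|H\|^2-\|T^{-1/2}HT^{-1/2}\|^2\big).$$
So $\Phi$ is concave. W.h.p. it is maximized at $T_*=\operatorname{diag}(t_i^*)$, where $t_i^*+1/t_i^*=y_i$ and $t_i^*\to1/a_i<b$. It is uniformly strongly concave near $T_*$.

Let $\mathcal B=\{\|T-T_*\|\le n^{-1/4}\}$, and let $Z_k^\circ$ be the part of (1) coming from $\mathcal B$. Outside $\mathcal B$ we have $\Phi\le\Phi(T_*)-\eta n^{-1/2}$. On $\mathcal B$, (3) and (6) give $\Lambda_0=e^{O_P(1)}$. Hence $Z_c^\circ\ge n^{-C}e^{n\Phi(T_*)}$ w.h.p.

Since $\Phi-\frac12\ln\det(T/b)$ is bounded, for $m=2c+j+1$ we have
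$$e^{n\Phi}\det(T/b)^{-m/2}=e^{(n-m)\Phi+O(m)}.$$
Together with (7), this shows that w.h.p., for all $j\le n^{2/3}$,
$$\frac{Z_{c+j}}{Z_c^\circ}\le n^{C(j+1)}e^{-b^2j^2/4},\qquad\frac{Z_{c+j}-Z_{c+j}^\circ}{Z_c^\circ}\le n^{C(j+1)}e^{-\eta\sqrt n}. \tag{11}$$
All the ratios claimed in Theorem 2 exceed $e^{-\ln^6n}$ w.h.p. It therefore suffices to prove that theorem for $Z^\circ$.

### B. Calculation of the Bayes factors

*Proof of Theorem 2.* We treat the two cases separately.

**Case 1: $b<1$.** On $\mathcal B$ all weights are of order one, so $\varepsilon(w)=O(1/n)$. By (3) and (6), the ratio of the integrands in (1) for $j$ and for $0$ is
$$(1+o_P(1))\,e^{j\xi(b)}(1-b^2)^{j(j+1)/4}\prod_{i\le c}\Big[\frac{(b-t_i)(1-bt_i)}{t_i}\Big]^{j/2},$$
uniformly in $T\in\mathcal B$ and $j\le\ln^2n$. Each bracket equals $by_i-1-b^2+O(n^{-1/4})$ and is bounded away from zero. Stirling's formula gives
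$$\frac{B_j}{B_0}=(1+o(1))\Big(\frac n2\Big)^{cj/2}\frac{\Gamma_c(c/2)}{\Gamma_c((c+j)/2)}. \tag{12}$$
This proves (4).

**Case 2: $b=1$.** Here $c=d$. Formula (12) still holds, and on $\mathcal B$ the determinants in (1) contribute $e^{O(j)}$ to the ratio. It remains to estimate $\Lambda_j$ uniformly on $\mathcal B$. Put $u=\sqrt{\ln n}$.

*Step 1: the edge.* Let $\sigma$ be a fixed positive multiple of $u$. We claim that $y_{d+1}<E_\sigma$ w.h.p. and that
$$\ell(E_\sigma,1)=\frac1{12}\ln n+\frac13\sigma^{3/2}+O_P(u). \tag{13}$$

Let $R=(E_\sigma-W)^{-1}$. By (R3), $0\prec R\preceq n^{2/3}I$ w.h.p. The largest $n^{1/4}$ eigenvalues of $R$ thus contribute $o(n)$ to its trace. By rigidity, the others equal $(1+o(1))/(2-\gamma_i)$. Hence $n^{-1}\operatorname{tr}R\to1$ and $n^{-2}\operatorname{tr}R^2\to0$.

The eigenvectors of $W$ are Haar distributed, so Chebyshev's inequality gives $S^\top RS\to I_r$ in probability, where $S=[s_1,\dots,s_r]$. With $A=\operatorname{diag}(a_i)$, it follows that
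$$I-A^{1/2}S^\top RSA^{1/2}\to I-A.$$
The limit is invertible and has $d$ negative eigenvalues. By Schur complementation, w.h.p. $E_\sigma-Y$ is invertible with exactly $d$ negative eigenvalues, and
$$\ln|\det(E_\sigma-Y)|=\ln\det(E_\sigma-W)+O_P(1).$$
Removing the $d$ outliers costs $O_P(1)$. Now (R4) gives (13).

*Step 2: upper bound.* Fix a small $\epsilon>0$. In (2), take $z_p=z(t_p)$ for $p\le d$ and $z_p=E_u$ for $p>d$. Let $\hat w\le w$ be the weights obtained by replacing $E_u$ with $E_{n^\epsilon}$.

By (R3) and interlacing, at least $\eta n^{3\epsilon/2}$ of the $y_i$ lie within $n^{-2/3+\epsilon}$ of $2$. For $p>d$, their weights $\hat w_{ip}$ are of the same order $n^{2/3-\epsilon}$ as the largest weight. For $p\le d$, all weights are of order one. Therefore
$$\varepsilon(\hat w)=O(n^{-3\epsilon/2}),\qquad\hat\Sigma_{pq}\ge\eta n\ \text{ for all }p,q,\qquad\hat\Sigma_{pq}\ge\eta n^{4/3-\epsilon/2}\ \text{ for }p,q>d.$$
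Apply the second part of Lemma 2 to $f_w$ and the first part to $f_{w^0}$. This gives
$$f_w(\Theta)/f_{w^0}(\Theta)\le C^{k^2}n^{-(1/3-\epsilon/2)j(j+1)/4}.$$
With (6) and (13), we obtain $\Lambda_j\le n^{-j^2/12+\epsilon j^2}$ w.h.p., for all $1\le j\le\ln^2n$. Since $\epsilon$ is arbitrary, the claimed upper bounds follow.

*Step 3: lower bound.* Fix $j\ge1$ and an integer $L$ with $k^6/L\le\varepsilon_0(1/2)$. For $i>d$, replace $y_i$ by $\tilde y_i=\min(y_i,y_{d+L})$. This can only decrease $\Lambda_j$. In the rest of this step, $\ell$ and $\rho$ refer to the modified spectrum.

The top eigenvalue now has multiplicity at least $L$. Hence $\varepsilon(w)\le1/L$, and (3) applies with $\delta=1/2$. W.h.p. only $L$ eigenvalues have moved, all within $[E_{-u},E_{u/2}]$. So (6) persists, and so does (13) for $\sigma=u,2u,3u,4u$.

Write $\tilde y_i=E_{\zeta_i}$ and $F(\sigma)=\ell(E_\sigma,1)$. The function $F$ is convex on $(\zeta_{d+1},\infty)$, with
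$$2F'(\sigma)=n^{1/3}-\sum_{i>d}(\sigma-\zeta_i)^{-1}.$$
Let $\sigma_*$ be its minimizer. By (13), $F(u)<F(2u)$ w.h.p., so $-u<\sigma_*<2u$. Also
$$0\le F'(3u)\le\frac{F(4u)-F(3u)}u=O_P(\sqrt u).$$
Convexity now yields
$$\ell(1)=F(\sigma_*)\ge F(3u)-4uF'(3u)\ge\frac1{12}\ln n-O_P(u^{3/2}).$$

Since $F'(\sigma_*)=0$, we also have, w.h.p.,
$$\sum_{i>d}\frac1{(3u-\zeta_i)(\sigma_*-\zeta_i)}=\frac{2F'(3u)}{3u-\sigma_*}\le1 .$$
The first term of this sum shows that $(\sigma_*-\zeta_{d+1})^{-1}\le4u$. The ratio $(3u-\zeta_i)/(\sigma_*-\zeta_i)$ is largest at $i=d+1$, so it is at most $16u^2$. It follows that $\sum_i(\sigma_*-\zeta_i)^{-2}\le16u^2$, and so
$$\rho(1,1)\le16u^2n^{1/3}.$$
For $p\le d$ we have $\rho(t_p,1)\le C$, because $(z(t_p)-\tilde y_i)^{-1}\le C$ and $\sum_i(z(1)-\tilde y_i)^{-1}=n$. Now (3) gives
$$\Lambda_j\ge n^{j/12-j(j+1)/12-o_P(1)}=n^{-j^2/12-o_P(1)}.$$
This proves (5). ∎

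### C. Calculation of the posterior rank

*Proof of Theorem 1.* By Lemma 3 and Assumption 2, the ranks $k>n^{2/3}$ together have negligible weight compared with $k=0$. For $a>\max(1,1/b)$,
$$h'(a)=\tfrac12(1-a^{-2})(b-1/a)>0 .$$

Suppose $b>1$. Then $h(1)<0$, since it vanishes at $b=1$ and has $b$-derivative $-(b-1)^2/(2b)$. Let $k_0=\#\{i\le d:h(a_i)>0\}$. By (R5), $Z_k/Z_{k_0}\le e^{-\eta n|k-k_0|}$ for all $k\le n^{2/3}$ w.h.p. This proves part 1.

Suppose $b\le1$. Then $h(a_i)>0$ for $i\le c$, so (R5) excludes $k<c$. The first bound in (11) excludes $j=k-c>\ln^2n$. Only the range of Theorem 2 remains.

For $b=1$, note that
$$\frac{dj}2-\frac{j^2}{12}=\frac{3d^2}4-\frac{(j-3d)^2}{12}.$$
Take $\epsilon=1/(24(3d+1)^2)$ in Theorem 2. For $j\ne3d$ we have $j\le(3d+1)|j-3d|$, and so
$$Z_{d+j}/Z_{4d}\le n^{-(j-3d)^2/24+o_P(1)}.$$
The prior ratio is at most $e^{C|j-3d|}$. Summing over $j$ proves part 2.

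For $b<1$, (4) gives, uniformly in $j+1\le\ln^2n$,
$$\ln\frac{\pi_{c+j+1}Z_{c+j+1}}{\pi_{c+j}Z_{c+j}}=\frac c2\ln\frac n{j+1}-\frac{\omega j}2+O_P(1).$$
The deterministic part has slope at most $-\omega/2$. It vanishes at $j_*=\frac c\omega(\ln n-\ln\ln n)+O(1)$. The posterior weights therefore decay geometrically beyond a distance $O_P(1)$ from $j_*$. This proves part 3. ∎

## Appendix D. Independent Components

*Proof of Theorem 3.* Here $Z_k$ denotes the evidence for independent columns. Define $\tau$ by $1/\tau=b-(D/\kappa)n^{-1/3}$, and put
$$\mathcal H_\tau=\mathcal H-\frac{n\tau}2(\|X\|^2-kb),\qquad\nu=\frac n2\big(\tau b-1-\ln(\tau b)\big)\sim\frac{\omega\kappa}2n^{1/3}.$$

*Step 1: relaxing the norm constraints.* Let $\Omega=(2\pi eb/n)^{nk/2}$ and $\mathcal S=\{X:|\|X\|^2-kb|\le n^{-5}\}$. We claim that w.h.p., for all $1\le k\le n$,
$$n^{-Ck}\int_{\mathcal S}e^{\mathcal H_\tau}dX\le\Omega Z_k\le n^{Ck}\int_{\mathbb R^{n\times k}}e^{\mathcal H_\tau}dX. \tag{14}$$
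Let $\mathcal A$ be the set where every squared column norm is within $n^{-4}$ of $b$. Its volume is $\Omega n^{O(k)}$. On $\{\|X\|^2\le2k\}$ the function $\mathcal H_\tau$ is $Cn^{5/2}$-Lipschitz. Projecting each column radially gives
$$\int_{\mathcal A}e^{\mathcal H_\tau}dX=\Omega Z_kn^{O(k)},$$
which proves the upper bound.

For the lower bound we use the plane rotations of [25]. If the diagonal of $X^\top X$ is not constant, one entry lies above its mean and another below. A right-angle rotation of those two columns exchanges the entries, so some intermediate angle makes one of them equal to the mean. Thus $k-1$ rotations equalize the diagonal.

Let $O$ be a product of $k-1$ independent rotations, with uniformly chosen coordinate planes and angles. For $X\in\mathcal S$, matching the required planes, and the required angles to within $n^{-8}$, ensures $XO\in\mathcal A$. This has probability at least $n^{-Ck}$. Both $\mathcal H_\tau$ and $dX$ are invariant under $X\mapsto XO$, so (14) follows.

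*Step 2: integrating the bulk rows.* Split $X$ into $U$ and $V$ as in Lemma 1. For fixed $U$, rotate the columns so that $U^\top U=\operatorname{diag}(m_p)$, with $m_p=0$ for $p>c$. Set
$$\theta_p=\frac1{\tau+m_p},\qquad\Theta=\operatorname{diag}(\theta_p),\qquad R_p=(\theta_p+1/\theta_p-Y^-)^{-1}.$$
Let $v_p$ be the columns of $V$. Completing the square gives
$$\begin{aligned}\mathcal H_\tau={}&\frac n2\operatorname{tr}(Y^+-\tau)UU^\top+\frac n4\sum_p(\theta_p^2-m_p^2)+\frac{n\tau kb}2\\&-\frac n2\sum_pv_p^\top R_p^{-1}v_p-\frac n4\|V^\top V-\Theta\|^2.\end{aligned}$$
Let $\mathbb P_\Theta$ be the law of independent columns $v_p\sim\mathcal N(0,R_p/n)$. We have $e^{n\theta_p^2/4}(\det R_p)^{1/2}=\theta_p^{N/2}e^{\xi(\theta_p)}$. So (6) yields
$$\Omega^{-1}e^{\mathcal H_\tau}dV=n^{O(k)}e^{k\nu+n\Psi(U)}\det(I+UU^\top/\tau)^{c/2}\,e^{-\frac n4\|V^\top V-\Theta\|^2}\,\mathbb P_\Theta(dV), \tag{15}$$
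where
$$\Psi(U)=\frac12\operatorname{tr}(Y^+-\tau)UU^\top-\frac14\|UU^\top\|^2-\frac12\ln\det(I+UU^\top/\tau).$$
By von Neumann's trace inequality and scalar optimization, $\Psi$ is largest when $UU^\top=\operatorname{diag}(1/t_i^*-\tau)$. Call this value $\Psi_*$. It does not depend on $k$.

*Step 3: upper bound.* Let $R=(\tau+1/\tau-Y^-)^{-1}$, with eigenvalues $w_i$. They are bounded, and $n^{-1}\sum_iw_i^2\to b^2/(1-b^2)=e^\omega-1$. Define
$$\mathcal E_j=\mathbb E\,e^{-\frac n4\|V^\top V-I_j/\tau\|^2}$$
for $j$ independent $\mathcal N(0,R/n)$ columns, with $\mathcal E_j=1$ for $j\le0$. Discarding entries from the norm shows that $\mathcal E_{j+j'}\le\mathcal E_j\mathcal E_{j'}$. It also shows that the $\mathbb P_\Theta$-expectation in (15) is at most $\mathcal E_{k-c}$.

To integrate over $U$, use $n\Psi\le(n-1)\Psi_*+\Psi$ and $e^\Psi\det(I+UU^\top/\tau)^{c/2}\le Ce^{-\|U\|^2}$. This gives
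$$\ln Z_k\le n\Psi_*+k\nu+\ln\mathcal E_{k-c}+Ck\ln n. \tag{16}$$

Let $H$ be a symmetric $j\times j$ matrix with density proportional to $e^{-n\|H\|^2/4}$. Then $e^{-n\|M\|^2/4}=\mathbb E_He^{\mathrm in\operatorname{tr}HM/2}$ for symmetric $M$. As in (10),
$$\mathcal E_j\le\mathbb E_H\prod_i(1+w_i^2\|H\|^2)^{-1/4}.$$
If $\|H\|^2\le1/\ln n$, the product is at most $\exp(-\frac n4(e^\omega-1-o_P(1))\|H\|^2)$. Otherwise it is at most $e^{-\eta n/\ln n}$. Hence $\ln\mathcal E_j\le-\omega j^2/4+o_P(n^{2/3})$ for $j=O(n^{1/3})$. For $k=xn^{1/3}$ with $x$ bounded, (16) becomes
$$\ln Z_k\le n\Psi_*+\frac\omega4n^{2/3}\big[\kappa^2-(x-\kappa)^2+o_P(1)\big]. \tag{17}$$

Now let $J=\lceil8\kappa n^{1/3}\rceil$. For $k\ge J+c$, submultiplicativity gives $\mathcal E_{k-c}\le\mathcal E_J^{(k-c)/(2J)}$. Then (16) gives, w.h.p.,
$$\ln Z_k\le n\Psi_*-\tfrac13\omega\kappa n^{1/3}k. \tag{18}$$

*Step 4: lower bound.* Take
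$$k=\Big\lfloor\frac{\sum_{i\le c}(y_i-\tau-1/\tau)}{b-1/\tau}\Big\rfloor=(\kappa+o_P(1))n^{1/3}.$$
Let $U_*$ be the $c\times k$ diagonal matrix with entries $\sqrt{m_p}$, where $m_p=1/t_p^*-\tau$. Then $m_p+\theta_p=y_p-\tau$ for $p\le c$, and
$$\sum_p(m_p+\theta_p)=kb+O(n^{-1/3}).$$

Write $V_{<p}=[v_1,\dots,v_{p-1}]$. Define a law $\mathbb Q$ by drawing each $v_p$, given the earlier columns, as a centered Gaussian with covariance $n^{-1}(R_p^{-1}+V_{<p}V_{<p}^\top)^{-1}$. With $\Delta_p=\|v_p\|^2-\theta_p$, Gaussian normalization gives
$$e^{-\frac n4\|V^\top V-\Theta\|^2}\,\mathbb P_\Theta(dV)=e^{-\frac n4\sum_p\Delta_p^2}\prod_p\det(I+V_{<p}^\top R_pV_{<p})^{-1/2}\,\mathbb Q(dV). \tag{19}$$

The conditional covariance of $v_p$ is at most $R_p/n\preceq R/n$, and it differs from $R_p/n$ by a matrix of rank less than $k$. So $\Delta_p$ has conditional mean $O(k/n)$ and conditional variance $O(1/n)$. Likewise, $v_p^\top Rv_p$ has conditional mean at most $n^{-1}\operatorname{tr}R^2$ and conditional variance $O(1/n)$. By the Markov and Chebyshev inequalities, the event
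$$\mathcal G=\Big\{\sum_p\Delta_p^2\le n^{-1/2},\ \ \Big|\sum_p\Delta_p\Big|\le n^{-1/4},\ \ \max_pv_p^\top Rv_p\le\frac{\operatorname{tr}R^2}n+n^{-1/4}\Big\}$$
has $\mathbb Q$-probability tending to one. On $\mathcal G$, Hadamard's inequality bounds the $p$-th determinant in (19) by $(e^\omega+o_P(1))^{p-1}$. The measure (19) therefore gives $\mathcal G$ mass at least $\exp(-\omega k^2/4-o_P(n^{2/3}))$.

It remains to enter the set $\mathcal S$. For $V\in\mathcal G$, put $\delta=kb-\|U_*\|^2-\|V\|^2=O(n^{-1/4})$. Replace the first entry of $U_*$ by $\sqrt{m_1+\delta}$, so that $\|X\|^2=kb$. Since $m_1+\theta_1=y_1-\tau$, this changes $\mathcal H_\tau$ by
$$-\frac n2\delta\Delta_1-\frac n4\delta^2=O(\sqrt n).$$
Moving each entry of $U$ by at most $n^{-7}$ more keeps $X$ in $\mathcal S$ and changes $\mathcal H_\tau$ by $O(1)$. These choices of $U$ have volume at least $n^{-7ck}$. By (14), (15) and (19),
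$$\ln Z_k\ge n\Psi_*+k\nu-\frac{\omega k^2}4-o_P(n^{2/3})=n\Psi_*+\frac\omega4n^{2/3}\big(\kappa^2-o_P(1)\big).$$

Compare this with (17) and (18), using $|\ln(\pi_k/\pi_0)|\le Ck$. For every $\epsilon>0$, the posterior mass of $\{|k/n^{1/3}-\kappa|>\epsilon\}$ tends to zero in probability. ∎
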